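# The Cost of Improving on the Fluid Approximation in Finite Dynamic Resource Constrained Reward Collection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a dynamic resource constrained reward collection (DRC²) problem with $L$ resources and $T$ periods, a small fluid linear program gives the optimal reward up to order $\sqrt T$. The dynamic program is exact, but its size is exponential in $L$. We determine the cost of the accuracies in between, up to an absolute constant in the exponent. Our setting has finitely many contexts, actions and shocks, bounded nonnegative rewards and consumption, and capacities proportional to $T$. We impose no nondegeneracy or smoothness condition.

For fixed $L$ and $\alpha\in(0,1/2)$, we give a policy that loses at most $T^{1/2-\alpha}$ against the optimal policy. It runs in time $T^{O(\alpha L)}$ times a fixed polynomial. When there are at most $T^{3\alpha}$ context–action pairs, we also give a linear program of size $T^{1+O(\alpha L)}$ with the same accuracy, in which rewards enter only the objective. Conversely, for $L\ge122$, some problems of this kind require size $T^{\Omega(\alpha L)}$ from every such linear or semidefinite program. This lower bound is unconditional. Under the randomized exponential time hypothesis, the exponent of the running time is also of optimal order. The hard problems have random post-decision consumption and action sets that grow with $T$.

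**Keywords:** dynamic resource allocation, fluid approximation, curse of dimensionality, extended formulations, semidefinite programming, network revenue management.

## 1 Introduction

Pricing with inventories, bidding with budgets and assortment planning on a network all involve spending fixed resources on a random stream of opportunities. Balseiro, Besbes and Pizarro [2024] gathered these problems into the DRC² class. They showed that re-solving the fluid problem has bounded or logarithmic loss when the fluid value is locally smooth and the binding constraints are stable. Without such conditions, both the error of the fluid bound and the loss of this heuristic can be of order $\sqrt T$.

Their concluding section asks whether tighter benchmarks and less demanding heuristics exist for the whole class, and how performance depends on the number of resources. These questions have an expensive answer, the dynamic program. The substantive issue is what lies between it and the fluid problem. A moderately larger convex program, perhaps one that tracks covariances, might remove most of the fluid error. Alternatively, any real improvement might require the entire state space. We show that neither is true: improving on the fluid error by a factor $R=T^\alpha$ has a worst-case cost of $R^{\Theta(L)}$, up to fixed polynomial factors.

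**A heuristic and a benchmark for every accuracy.** Theorem 1 applies to every finite DRC² problem with bounded nonnegative data. For fixed $L$ and proportional capacities, it gives a policy with loss $\sqrt T/R+O(\log T)$ from a control problem with only $(R\log T)^{O(L)}$ inventory states. A uniform grid cannot do this, because inventories range over distances of order $T$ and matter at distances below $\sqrt T$. We build the grid from the geometry of the fluid problem instead.

**An unconditional curse of dimensionality.** Theorem 2 concerns all linear and semidefinite programs in which rewards enter only the objective. For $L\ge122$, accuracy $T^{1/2-\alpha}$ requires size $T^{\alpha(L-33)/132-o(1)}$ on some problems with at most $T^{3\alpha}$ context–action pairs. No complexity conjecture is involved. Theorem 3 gives a lower bound of the same order for arbitrary algorithms, under the randomized exponential time hypothesis.

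Both lower bounds come from one mechanism. The fluid problem can mix actions for free. In the stochastic problem, mixing spreads the consumption noise over more dimensions, and this can be made costly and irreversible. An optimal policy must then commit to a solution of a discrete problem that the fluid problem only relaxes.

We discuss earlier work alongside each result. Proofs are in the appendices.

## 2 Model

We use the model of Balseiro et al. [2024]. In each of $T$ periods, the decision maker observes a context $\theta\in\Theta$ and chooses an action $a\in\mathcal A$. A shock $\epsilon\in\mathcal E$ is then revealed. She earns $r(\theta,a,\epsilon)$ and consumes the vector $y(\theta,a,\epsilon)$. Contexts and shocks are independent, with known distributions that do not change over time. A null action earns and consumes nothing. Total consumption must be at most $C$ almost surely.

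Let $J^\pi$ be the expected reward of a feasible non-anticipating policy $\pi$, possibly randomized, and let $J^*$ be the optimal value. The *loss* of $\pi$ is $J^*-J^\pi$.

**Assumption 1.** The sets $\Theta,\mathcal A,\mathcal E$ are finite, $r\in[0,1]$, $y\in[0,1]^L$, and $C=\rho T$ with $\rho\in[\rho_{\min},1]^L$ and $\rho_{\min}>0$.

We write $n=|\Theta||\mathcal A|$. For computational statements, the data are rational with total bit length $N$. Running time means expected time over the whole horizon, including preprocessing.

Let $\bar r(\theta,a)$ and $\bar y(\theta,a)$ be expectations over the shock. For a rule $\phi:\Theta\to\Delta(\mathcal A)$, let $\bar r(\phi)$ and $\bar y(\phi)$ be the expected one-period reward and consumption. The fluid problem is
$$\bar J(\rho)=\max_\phi\{\bar r(\phi):\bar y(\phi)\le\rho\}.$$

By a *network* we mean all the data, including $C$ and $T$, except the rewards.

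**Definition 1.** A *linear formulation* of a network, with size $\sigma$ and error $E$, consists of a set $\mathcal Y$ and a function $\ell(\bar r,Y)$. The set is the intersection of $\mathbb R^\sigma_+$ with an affine subspace. The function is affine in each argument, and
$$\Big|\sup_{Y\in\mathcal Y}\ell(\bar r,Y)-J^*\Big|\le E$$
for every reward function allowed by Assumption 1. A *semidefinite formulation* uses the cone of $\sigma\times\sigma$ positive semidefinite matrices in place of $\mathbb R_+^\sigma$.

### 2.1 Discussion of the modeling assumptions

Linear formulations are the diagonal case of semidefinite ones. The fluid problem is a linear formulation of size $n+L$ and error at most $4L\sqrt{T/\rho_{\min}}$ (Lemma A-1). The occupation measure form of the dynamic program is a linear formulation with no error. Compact forms of approximate dynamic programs, such as those of Vossen and Zhang [2015], also have rewards only in the objective.

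Some separation of rewards from constraints is necessary, since otherwise one could simply write down the number $J^*$. Definition 1 imposes little else. A formulation need not be an upper bound, be efficiently constructible, or yield a policy.

## 3 Performance Analysis of a Coarse Control Heuristic

Fix $R\ge1$ and let
$$B=\lceil\max\{R,\ L,\ 1/\rho_{\min},\ \log T,\ B_0\}\rceil,$$
where $B_0$ is a large absolute constant. In this section and Appendix A, all implicit constants are absolute.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $E=\sqrt T/R+O\big(\rho_{\min}^{-3/2}\log(2LT)\big)$.*

1. *There is a policy with loss at most $E$ and running time $B^{O(L)}(N+T)^{O(1)}$.*
2. *The network has a linear formulation with error at most $E$ and size $(nB)^{O(L)}\,T$.*

If $T<B^{220}$, a rounded dynamic program is small enough. We therefore describe the construction for $T\ge B^{220}$. We have not optimized the exponents. Set
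$$s=\lceil\sqrt T/B^4\rceil,\qquad m=s^2,\qquad \zeta=2B^4/s,\qquad h=B^{-50},\qquad \Delta=B^{-100}.$$

**Coordinates.** We track the surplus $x_t=\sum_{j\le t}(\rho-y_j)$, where $y_j$ is the consumption in period $j$. With $t$ periods left and inventory $\rho t+x$, the fluid value is $F(t,x)=t\bar J(\rho+x/t)$. We set it to $-\infty$ if some inventory is negative. Let $\mu\ge0$ be an optimal dual vector of the fluid problem at $\rho$, and define
$$D(t,x)=t\bar J(\rho)+\mu^\top x-F(t,x),\qquad \mathcal T=\{x: D(m,x)\le s,\ D(m,-x)\le s\}.$$
The symmetric polytope $\mathcal T$ contains the inventory errors that $m$ periods can absorb cheaply.

For a basis $b=(b_1,\dots,b_L)$ of $\mathbb R^L$, let $A$ be the matrix that gives coordinates in that basis. We call the basis

- *admissible* if $\|Ax\|_\infty\le\zeta\|x\|_\infty$ for all $x$;
- *adapted* if every $b_l$ lies in $\mathcal T/2$ and $\|Ax\|_\infty\le B^3$ for all $x\in\mathcal T$.

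Admissibility does not depend on the rewards.

**The coarse system.** Fix an admissible basis. A *control* is a rule $\phi$ together with vectors $u^+,u^-\in[0,\zeta]^L$ such that $u^+-u^-=A(\rho-\bar y(\phi))$. In the original system, $Ax_t$ moves by $Z=A(\rho-y)$, where $y$ is generated by $\phi$. In the coarse system, $Ax_t$ starts at zero and makes one of the following moves on the grid $\Delta\mathbb Z^L$:

- With probability $(\zeta/h)^2$, it moves by $\pm[hZ/\zeta]$. The sign is independent and fair, and $[\cdot]$ rounds each coordinate toward zero onto the grid.
- For each $l$ and each sign, it moves by $\pm\Delta e_l$ with probability $u_l^\pm/\Delta$.
- Otherwise it stays in place.

These probabilities are valid because $\zeta\le2B^{-102}$. The two systems have equal mean increments and nearly equal second moments.

The coarse problem chooses controls and a stopping time $\tau\le T$ to solve
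$$\begin{aligned}\max\ \ &\mathbb E\Big[\sum_{t\le\tau}\bar r(\phi_t)+\frac1{2L}\sum_{l,\pm}F(T+2m-\tau,\ x_\tau\pm b_l)\Big]\\ \text{s.t.}\ \ &\mathbb P(\tau<T)\le B^{-8},\qquad \mathbb E\sum_{t\le\tau}\|u_t^++u_t^-\|_1\le2B^{12},\\ &\|Ax_t\|_\infty\le B^{22}+1\quad\text{for all }t\le\tau.\end{aligned}\tag{$\mathcal P_b$}$$

This is a linear program in occupation measures. For each time and grid point, the variables are:

- the probability of continuing, and its products with the control;
- the probability of stopping, and its products with the $2L$ fluid solutions.

Transitions are affine in the control. Hence every feasible history-dependent policy gives a feasible point, and every feasible point gives a Markov policy that does at least as well. The program has size $B^{O(L)}nT$. For a given $b$, rewards appear only in its objective.

> **Algorithm 1: Coarse Control Heuristic**
> 1. Compute an adapted basis $b$ (Lemma A-4) and solve $(\mathcal P_b)$.
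> 2. Consider the original problem with $T+3m$ periods and capacity $\rho(T+3m)$. Follow the coarse policy in it, using the coupling of Lemma A-3.
> 3. When the coupling stops, re-solve the fluid problem and follow its solution (Lemma A-1).
> 4. Execute steps 2 and 3 within $T$ real periods by simulating a random subset of the periods (Lemma A-2).

The proof, in Appendix A, has two main ingredients. First, in adapted coordinates, the expected drift of an optimal policy has total variation polynomial in $B$, whatever the horizon. Second, any policy with such a bound can be transferred between the two systems, in either direction, with a small probability of failure.

**Connection with earlier analysis.** Jasin and Kumar [2012] obtain bounded loss under nondegeneracy. Bumpensanti and Wang [2020] and Vera and Banerjee [2021] remove that condition for finitely many types without shocks. Besbes et al. [2022] and Chen and Wang [2025] treat classes of continuous distributions. Li et al. [2026] obtain bounded loss under multinomial logit choice. They also show that tied fluid solutions with different variances can differ in revenue by order $\sqrt T$. Yan et al. [2025] use a Gaussian correction of the fluid problem for restless bandits, under a uniqueness condition.

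These guarantees are sharper where they apply, but they need structure and their constants depend on the instance. The loss in Theorem 1 is uniform over the class. Its proof uses the Markov chain approximation method of Kushner and Dupuis [2001], Lindeberg's moment matching, and smoothing in the spirit of Krylov [2000].

## 4 Mapping a Labeling Problem to a DRC² Problem

Fix $k\ge2$ and let $K=\binom k2$. A *labeling problem* has $k$ variables, $q$ labels, and weights $w_{ij}(a,a')\in[-1,1]$ for $i<j$ and $a,a'\in[q]$. For a labeling $S\in[q]^k$, define
$$w(S)=\frac1K\sum_{i<j}w_{ij}(S_i,S_j),\qquad \operatorname{val}(w)=\max_S w(S).$$

Let $T$ be large, with $q^3\le\sqrt T/\log^5T$. Set $L=11k+1$, $\lambda=1/(160kL^2)$, and
$$M=\lceil\sqrt T\log T\rceil,\qquad \kappa=\Big\lfloor\frac{\sqrt T}{q^3\log^4T}\Big\rfloor,\qquad g=\frac1{4\lceil q^{3/2}\log^3T\rceil}.$$
For a label $a$ and $p\in\mathbb R^5$, let $U_ap=(p,\,ap/q)\in\mathbb R^{10}$. Norms without a subscript are Euclidean.

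**Contexts, shocks and actions.** The context is a uniformly random pair $i<j$. The shock $\epsilon$ is uniform on $\{\pm e_1,\dots,\pm e_5\}$. Each non-null action produces a signal $z\in[-1,1]^{11k}$, which has a ten-dimensional block and a counter for each variable. Entries not mentioned below are zero.

- The *labeling action* $(a,a')\in[q]^2$, in context $(i,j)$, puts $U_a\epsilon$ in block $i$ and $U_{a'}\epsilon$ in block $j$. Its reward is
$$\frac12+\frac\lambda M\big(\|U_a\epsilon\|^2+\|U_{a'}\epsilon\|^2\big)+\frac\kappa T\,w_{ij}(a,a').$$
- The *closing action* $(i,a,p)$, with $p\in g\mathbb Z^5\cap[-\frac14,\frac14]^5$, puts $-U_ap$ in block $i$ and $1$ in counter $i$, in any context. Its reward is $\frac12-\lambda\|U_ap\|^2$.

In addition, every non-null action subtracts $M/T$ from each counter.

**Resources.** Every capacity is $T/2$. An action with signal $z$ consumes
$$y_l=\frac12+\frac{z_l}{4L}\quad(l<L),\qquad y_L=\frac12-\frac1{4L}\sum_{l<L}z_l.$$
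Assumption 1 holds, the network does not depend on $w$, and $n=O(q^{8.5}\log^{15}T)$.

**Proposition 1.** *For fixed $k$, uniformly over $q$ and $w$ as above,*
$$J^*=T/2+\kappa\operatorname{val}(w)+O(\kappa/\log T).$$

The proof is in Appendix B. If variable $i$ always receives label $a$, its accumulated noise stays in the subspace $U_a\mathbb R^5$. Closing actions can then remove the noise at almost no net expected cost. Ending away from all these subspaces is costly. Since five-dimensional random walks are transient, a policy that mixes labels is unlikely to return to any of them, however it adapts.

Creating one product for each triple $(\theta,a,\epsilon)$ turns these instances into choice-based network revenue management problems with a prescribed family of offer sets.

## 5 Limits on Formulations and Heuristics

### 5.1 Linear and semidefinite formulations

**Theorem 2.** *Fix $L\ge122$ and $\alpha\in(0,1/2)$. For every large $T$, there is a network satisfying Assumption 1, with $\rho_l=1/2$ for all $l$ and $n\le T^{3\alpha}$, for which every semidefinite formulation with error at most $T^{1/2-\alpha}$ has size at least*
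$$T^{\alpha(L-33)/132-o(1)}.$$

The proof, in Appendix C.1, only uses rewards within $T^{-1/2}$ of a single nominal reward function. The bound therefore persists if the constraints are tailored to the nominal rewards and accuracy is required only in that neighborhood.

### 5.2 Arbitrary algorithms

The randomized exponential time hypothesis (rETH) says that 3-SAT has no subexponential bounded-error algorithm. By the sparsification lemma of Impagliazzo et al. [2001], it gives a constant $c_*>0$ such that formulas with $v$ clauses cannot be decided in time $O(2^{c_*v})$.

**Theorem 3.** *Under rETH, there is a constant $c>0$ with the following property. Fix $L$ and $\alpha\in(0,1/2)$. Consider the problems satisfying Assumption 1 with $L$ resources and $\rho_l=1/2$ for all $l$. If an algorithm runs in time $O((N+T)^\beta)$ and has loss $O(T^{1/2-\alpha})$ uniformly over these problems, then $\beta\ge c\alpha L-1$.*

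The proof is in Appendix C.2. Taking $R=2T^\alpha$ in Theorem 1 and combining the three theorems gives the following.

**Corollary 1.** *Fix $\rho_{\min}\le1/2$, $\alpha\in(0,1/2)$ and $L$, with $\alpha L$ above an absolute constant. Under Assumption 1, for accuracy $T^{1/2-\alpha}$ and $T\to\infty$:*

1. *Over networks with $n\le T^{3\alpha}$, the worst-case size of the smallest formulation is $T^{\Theta(\alpha L)}$, for both linear and semidefinite formulations.*
2. *Under rETH, the best worst-case running time of a policy is $(N+T)^{\Theta(\alpha L)}$.*

*The constants in the exponents do not depend on $\alpha$, $L$ or $\rho_{\min}$.*

**Connection with earlier lower bounds.** Chow and Tsitsiklis [1989] prove a curse of dimensionality for general continuous-state dynamic programs given by oracles. Papadimitriou and Tsitsiklis [1999] prove hardness for queueing networks and restless bandits. Papadimitriou et al. [2021] do so for online matching with unit capacities and non-identical arrivals. Those results do not cover stationary allocation with large capacities, where the fluid problem is already asymptotically exact.

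The passage from formulations to matrix factorizations is due to Yannakakis [1991]. It was extended to cones by Gouveia et al. [2013] and Fiorini et al. [2015], and to approximations by Braun et al. [2015]. Theorem 2 combines Proposition 1 with the rank bound of Lee et al. [2015] and the degree bound of Grigoriev [2001]. We know of no earlier lower bound on the size of arbitrary formulations that improve on the fluid bound.

## 6 Concluding Remarks

For finite DRC² problems, each resource contributes a power of the desired improvement factor to the worst-case cost. Linear programs already attain this rate. Semidefinite programs can improve only the constant in the exponent, and under rETH the same holds for arbitrary algorithms.

Three questions remain. First, our upper and lower constants are far apart, and Algorithm 1 is not practical as stated. Second, the factor $n^{O(L)}$ in part 2 of Theorem 1 may be avoidable. Third, our hard networks use shocks and have action sets that grow with $T$. Our lower bounds therefore say nothing about a fixed action set or about problems without shocks.

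## A Proof of Theorem 1

Write $\bar J=\bar J(\rho)$, and define the reduced cost of a rule by
$$d(\phi)=\bar J-\bar r(\phi)+\mu^\top(\bar y(\phi)-\rho).$$
By strong duality, $d(\phi)$ is the expected gap between $\max_{a}\{\bar r(\theta,a)-\mu^\top\bar y(\theta,a)\}$ and the same expression at the chosen action. It is therefore a linear function of $\phi$ with nonnegative coefficients. Because the null action is available, $\mu^\top\rho\le\bar J\le1$, so $\|\mu\|_1\le B$.

Adding slack variables to the fluid problem gives
$$D(t,x)=\min\{t\,d(\phi)+\mu^\top v:\ t(\bar y(\phi)-\rho)+v=x,\ v\ge0\}.\tag{A-1}$$
We use (A-1) for all real $t\ge0$. It shows that $D$ is nonnegative, jointly convex and positively homogeneous, hence subadditive. Since $D(t,0)=0$, it is nonincreasing in $t$.

In both systems, the conditional mean increment of $x_t$ is $\rho-\bar y(\phi_t)$. Thus, for a stopping time $\tau\le T'$,
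$$\mathbb E\Big[\sum_{t\le\tau}\bar r(\phi_t)+F(T'-\tau,x_\tau)\Big]=T'\bar J-\mathbb E\Big[\sum_{t\le\tau}d(\phi_t)+D(T'-\tau,x_\tau)\Big],\tag{A-2}$$
where $F(0,x)=0$ for $x\ge0$.

Call $\Psi$ a *stopping cost* if it is an average of functions $(t,x)\mapsto D(T'-t,x+v)$ with $T'\ge T$. Subadditivity gives $D(t,x)\le d(\phi)+D(t-1,x+\rho-\bar y(\phi))$. By Jensen's inequality, in either system,
$$\sum_{j\le t}d(\phi_j)+\Psi(t,x_t)\quad\text{is a submartingale with values in }[0,\infty].\tag{A-3}$$

We first record two lemmas on feasibility.

**Lemma A-1.** *Suppose that $t$ periods remain and every inventory is at least $c\ge1$. Follow a fluid solution until some inventory falls below one, and then take the null action. This policy earns at least the fluid value minus $4Lt/\sqrt c$.*

*Proof.* Let $c_l$ be the inventory of resource $l$. Without interruption, its consumption over $j<t$ periods has mean at most $c_lj/t$ and variance at most $c_l$. It exceeds $c_l-1$ with probability at most
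$$\min\{1,\ 4t^2/(c_l(t-j)^2)\}.$$
This is Chebyshev's inequality when $c_l(1-j/t)\ge2$, and is trivial otherwise. The sum over $j$ is at most $4t/\sqrt{c_l}$. Each interrupted period loses at most one. ∎

**Lemma A-2.** *Let $1\le m'\le T$, and let $\pi$ be feasible for $T+m'$ periods and capacity $\rho(T+m')$. Simulating $\pi$ gives a feasible policy for the original problem with reward at least*
$$\frac{T}{T+m'}J^\pi-O\big(\rho_{\min}^{-1}\sqrt{m'}\log(2LT)\big).$$

*Proof.* Let $a=\lceil40\rho_{\min}^{-1}\sqrt{m'}\log(2LT)\rceil$. The claim is trivial if $a\ge T$. Otherwise, mark each period of $\pi$ independently with probability $(m'+a)/(T+m')$. Simulate the context and shock in marked periods, and execute unmarked periods in the real problem. Abandon the run if real time runs out or a real inventory falls below one.

The path of $\pi$ is independent of the marks. Treat time as an additional resource with $\rho_l=1$. Given the path, the unmarked consumption of resource $l$ has mean at most $\rho_l(T-a)$ and variance at most $\rho_l(m'+a)$. By Bernstein's inequality, it exceeds $\rho_lT-1$ with probability at most
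$$\exp\Big(-\frac{\rho_la^2}{10(m'+a)}\Big)\le(2LT)^{-2}.$$
Abandoning therefore costs at most one in expectation. The unmarked periods earn $J^\pi(T-a)/(T+m')$, and $J^\pi\le T+m'$. ∎

Until Part 4 below, assume $T\ge B^{220}$. Then $T/B^8\le m\le4T/B^8$ and $T\zeta^2\le4B^{16}$. Put $\delta=B^{-5}$. In the next lemma the original system is run without regard to capacities.

**Lemma A-3.** *Fix an admissible basis and a stopping cost $\Psi$. Call either system the source and the other the target. Suppose that a source policy with stopping time $\tau\le T$ satisfies*
$$\mathbb E\sum_{t\le\tau}\|u_t^++u_t^-\|_1\le2B^{12},\qquad G_0:=\mathbb E\Big[\sum_{t\le\tau}d(\phi_t)+\Psi(\tau,x_\tau)\Big]\le B^2\sqrt T.$$
*Then there is a target policy, with rules $\hat\phi_t$, stopping time $\hat\tau\le T$ and final state $\hat x$, that generates a pair $(\tau',x')$ such that:*

1. $\hat\tau\in\{\tau',\tau'+1\}$ *and* $\|A(\hat x-x')\|_\infty\le3\delta$;
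2. $\mathbb E\big[\sum_{t\le\hat\tau}d(\hat\phi_t)+\Psi(\tau',x')\big]\le G_0+O(\sqrt T/B^5)$;
3. $\mathbb P(\hat\tau<T)\le\mathbb P(\tau<T)+2B^{-9}$.

*The target obeys the same bound on $u^\pm$. In the norm $\|A\cdot\|_\infty$, it stays within $3\delta$ of the states that the source can reach.*

*Proof.* **Step 1: Truncation.** Stop the source as soon as $\Psi(t,x_t)>B^{11}\sqrt T$. By (A-3), this does not increase $G_0$. By Markov's inequality, it happens with probability at most $B^{-9}$.

**Step 2: Smoothing.** Let $\nu$ be the density on $[-\delta,\delta]^L$ proportional to $\prod_l(1-o_l^2/\delta^2)^4$. Its partial derivatives of order $j\le3$ have $L^1$ norm $O(\delta^{-j})$.

Fix a control and put $U=\|u^++u^-\|_1$. Let $f$ and $\hat f$ be the convolutions of $\nu$ with the laws of the source and target increments of $Ax$. The two increments have equal means. Their second moment matrices differ entrywise by at most $2\zeta^2\Delta/h+\Delta U$. Their third absolute moments, in the sup norm, are at most $\zeta^2h+\Delta^2U$. Taylor's formula in $L^1$ gives
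$$\|f-\hat f\|_1=O\Big(B^{12}\big(\zeta^2\Delta/h+\Delta U\big)+B^{18}\big(\zeta^2h+\Delta^2U\big)\Big).$$
The expected sum of these distances along the source policy is $O(B^{-16})$.

**Step 3: Coupling.** The target keeps a virtual source history and an offset $O_t$, starting from $O_0\sim\nu$. If the virtual source stops, so does the target. Otherwise the target uses the source's control, observes its own increment $\hat Z$ of $Ax$, and sets $W=O_{t-1}+\hat Z$.

With probability $1-\min\{1,f(W)/\hat f(W)\}$, it declares failure and stops. If there is no failure, it draws the next virtual outcome $\omega$ with probability
$$P(\omega)\,\nu(W-Z(\omega))/f(W).$$
Here $P$ is the source's one-step law and $Z(\omega)$ is the corresponding increment. It then sets $O_t=W-Z(\omega)$.

We claim that the joint density of a virtual history $H$, no failure, and offset $o$ is at most $\mathbb P_{\rm source}(H)\nu(o)$. This holds initially. If it holds before a step, the density of $W$ is at most $\mathbb P_{\rm source}(H)\hat f$ before the test, and at most $\mathbb P_{\rm source}(H)f$ after it. Drawing $\omega$ gives the bound $\mathbb P_{\rm source}(H)P(\omega)\nu(O_t)$, which proves the claim.

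**Step 4: Conclusion.** Let $(\tau',x')$ be the last virtual time and state. Before failure, the two positions differ in coordinates by $O_t-O_0$. A failing step adds at most $h$. This proves item 1 and the last assertion of the lemma.

By the claim, each virtual history is at most as likely as under the source. Hence the expected running costs, the use of $u^\pm$, and the stopping costs without failure are at most their source values. The failure probability is $O(B^{-16})$ by Step 2. At a failure, $\Psi(\tau',x')\le B^{11}\sqrt T$ by Step 1. Items 2 and 3 follow. ∎

For rational data, the coupling can be run exactly. Choose a lattice $Q^{-1}\mathbb Z^L$ that contains all increments and the points $\delta e_l$, and replace $\nu$ by its image under rounding down to that lattice. Rounding commutes with lattice translations, so $\|f-\hat f\|_1$ does not increase. All probabilities are then rational, with bit length polynomial in that of the data and the control.

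**Lemma A-4.** *Adapted bases are admissible, and one can be computed in polynomial time. If $B\ge n$, there is a family of $B^{O(L)}$ admissible bases, depending only on the network and $B$, that contains an adapted basis for every reward function.*

*Proof.* Let $\|x\|_\infty\le s/(2B)$. Then $\rho m+x\ge\rho(m-B\|x\|_\infty)$, so $F(m,x)\ge(m-B\|x\|_\infty)\bar J$. This gives $D(m,x)\le2B\|x\|_\infty\le s$. Thus $\mathcal T$ contains the cube of radius $s/(2B)$, and adapted bases are admissible.

Awerbuch and Kleinberg [2008] show that polynomially many linear optimizations over a compact spanning set produce a basis from that set in which all its points have coordinates in $[-2,2]$. By (A-1), optimizing over $\mathcal T/2$ is a linear program. Their algorithm therefore gives an adapted basis.

For the last claim, consider the directions $e_l$ and the nonzero differences $\bar y(\theta,a)-\bar y(\theta,a')$. A *candidate* is a vector in one of these directions whose sup norm is a power of two in $[1,m]$. There are $O(B^3)$ candidates. Take the family of all admissible bases made of candidates.

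Fix the rewards. The candidates in $\mathcal T/2$ include every $e_l$. Choose among them a basis with the largest absolute determinant. By Cramer's rule, every candidate in $\mathcal T/2$ has coordinates in $[-1,1]$. We show that this basis is adapted.

Let $x\in\mathcal T$. Let $(\phi^\pm,v^\pm)$ attain (A-1) at $(m,\pm x)$, and let $(\phi^0,v^0)$ be their midpoint. The midpoint is feasible at $(m,0)$ and costs at most $s$. Entrywise, $|\phi^+-\phi^0|\le\phi^0$ and $|v^+-v^0|\le v^0$.

Split $\phi^+-\phi^0$ into at most $n$ sign-consistent transfers, each between two actions in one context. Split $v^+-v^0$ into its coordinates. This writes $x$ as a sum of at most $n+L$ vectors $p$, each parallel to a candidate.

Adding one piece to the midpoint, or subtracting it, preserves nonnegativity and at most doubles the cost. Hence $D(m,\pm p)\le2s$, and $p/4\in\mathcal T/2$. If $\|p\|_\infty\ge4$, then $p$ is a multiple, of absolute value at most eight, of a candidate in $\mathcal T/2$. Otherwise, expanding $p$ in the $e_l$ gives $\|Ap\|_\infty\le4L$. Therefore $\|Ax\|_\infty\le(n+L)\max\{8,4L\}\le B^3$. ∎

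*Proof of Theorem 1.* Let $G=T\bar J-J^*$. By Lemma A-1, $G\le4B^{3/2}\sqrt T\le B^2\sqrt T/2$. Define
$$\Psi_b(t,x)=\frac1{2L}\sum_{l,\pm}D(T+2m-t,\ x\pm b_l).$$
Let $G_b$ be the minimum of $\mathbb E[\sum_{t\le\tau}d(\phi_t)+\Psi_b(\tau,x_\tau)]$ under the constraints of $(\mathcal P_b)$. The terms $\pm\mu^\top b_l$ cancel, so the calculation in (A-2) shows that $(\mathcal P_b)$ has value $(T+2m)\bar J-G_b$.

**Part 1.** We show that for an adapted basis,
$$G_b\le G+O(\sqrt T/B^4).\tag{A-4}$$
Take an optimal policy for the original problem. By (A-2), $G=\mathbb E[\sum_td(\phi_t)+D(0,x_T)]$. For any random weights $\omega_t\in\{0,1\}$, put $p=\mathbb E\sum_t\omega_t(\bar y(\phi_t)-\rho)$. Then
$$-p=\mathbb E\sum_t(1-\omega_t)(\bar y(\phi_t)-\rho)+\mathbb Ex_T.$$
Convexity, subadditivity and monotonicity of $D$ give both $D(T,p)\le G$ and $D(T,-p)\le G$. Hence $D(m,\pm p/B^8)\le G/B^8\le s$, and so $\|Ap\|_\infty\le B^{11}$.

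Let $u_t^\pm$ be the positive and negative parts of $A(\rho-\bar y(\phi_t))$. Choose $\omega_t$ to indicate one sign of one coordinate, and sum over the $2L$ choices. This gives
$$\mathbb E\sum_t\|u_t^++u_t^-\|_1\le2B^{12}.$$
Applying Doob's inequality to the martingale part of each coordinate, we obtain
$$\mathbb E\max_t\|Ax_t\|_\infty\le2B^{12}+2L\zeta\sqrt T\le3B^{12}.$$

Stop the policy when $\|Ax_t\|_\infty>B^{22}$, which has probability at most $3B^{-10}$. For $\Psi(t,x)=D(T-t,x)$, property (A-3) gives $G_0\le G$. Lemma A-3 now yields a coarse policy that satisfies all the constraints of $(\mathcal P_b)$.

Since $3L\delta\le1$, we have $\hat x-x'\in\mathcal T/2$, and therefore $\hat x-x'\pm b_l\in\mathcal T$. Subadditivity gives
$$\Psi_b(\hat\tau,\hat x)\le D(T-\tau',x')+s.$$
Item 2 of Lemma A-3 then proves (A-4).

**Part 2.** Let $b$ be admissible with $G_b\le B^2\sqrt T$. We show that steps 2–4 of Algorithm 1 earn at least
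$$T\bar J-G_b-O(\sqrt T/B^2).\tag{A-5}$$
Apply Lemma A-3 to an optimal coarse policy, with $\Psi=\Psi_b$. Let $o=A(\hat x-x')$. Then $\hat x$ is the convex combination of the points $x'\pm b_l$ with weights $1/(2L)\pm o_l/2$. Since $D\ge0$,
$$D(T+2m-\tau',\hat x)\le(1+3L\delta)\,\Psi_b(\tau',x').$$

The right side is finite almost surely. In the problem with $T+3m$ periods, the inventory at time $\hat\tau$ is therefore at least $\rho(m-1)$. Consumption is nonnegative, so no capacity was exceeded earlier. By (A-2) and the monotonicity of $D$, the reward up to $\hat\tau$ plus the remaining fluid value has expectation at least
$$(T+3m)\bar J-G_b-O(\sqrt T/B^2).$$

Now apply Lemma A-1 with $c=m/(2B)$. If $\hat\tau=T$, its loss is $O(B^{3/2}s)$. Otherwise its loss is $O(B^{3/2}T/s)$, and this case has probability at most $2B^{-8}$. Both contributions are $O(\sqrt T/B^2)$. Finally, Lemma A-2 with $m'=3m$ costs $O(B^2s)=O(\sqrt T/B^2)$. This proves (A-5).

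Together, (A-4) and (A-5) bound the loss by $\sqrt T/R$ when $B_0$ is large. The running time is polynomial in $N$ and the size of $(\mathcal P_b)$. This proves the first statement.

**Part 3.** For the second statement, replace $B$ by $\max\{B,n\}$ throughout, including in the test $T\ge B^{220}$. Multiply the objective of $(\mathcal P_b)$ by $T/(T+2m)$, so that its value becomes
$$J^b=T\bar J-G_bT/(T+2m).$$

Every admissible basis satisfies $J^b\le J^*+O(\sqrt T/B^2)$. If $G_b\le B^2\sqrt T$, this follows from (A-5). Otherwise it follows from $G\le B^2\sqrt T/2$. By (A-4), an adapted basis also satisfies $J^b\ge J^*-O(\sqrt T/B^4)$.

Take one copy of the linear program for each basis in the family of Lemma A-4. Let the initial probability be split freely among the copies, and scale the constraints of each copy by its share. The resulting program has value $\max_bJ^b$ and size $B^{O(L)}T$. Its constraints do not depend on the rewards.

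**Part 4.** Suppose that $T<B^{220}$, and let $m'=\lceil1/\rho_{\min}\rceil$. If $m'>T$, the error bound is trivial. Otherwise, round consumption up to multiples of $1/T$, and use $T+m'$ periods with capacity $\rho(T+m')$. The dynamic program of this problem has $B^{O(L)}$ states. Its occupation measure program has size $B^{O(L)}n$.

Rounding adds at most one unit of each resource over $T$ periods, so the rounded value is at least $J^*$. An optimal rounded policy remains feasible without rounding. By Lemma A-2, it gives a policy for the original problem that earns the rounded value up to $O(\rho_{\min}^{-3/2}\log(2LT))$. Both statements follow. ∎

## B Proof of Proposition 1

Implicit constants in this appendix depend only on $k$. We begin with a transience estimate that allows adaptive step sizes.

**Lemma B-1.** *Let $Y_t=\sum_{j\le t}s_j\epsilon_j$, where $s_j\in[-1,1]$ is chosen before the shock $\epsilon_j$ is revealed. Let $V_t=\sum_{j\le t}s_j^2$. For $\eta\ge6$ and $v>0$,*
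$$\mathbb P(V_T\ge v,\ \|Y_T\|\le\eta)\le20\eta^2/v.$$

*Proof.* Put $H_t=\eta^2+\|Y_t\|^2+(v-V_t)^+/10$. Then $H_t\ge H'+u$, where
$$H'=H_{t-1}+\tfrac9{10}s_t^2,\qquad u=2s_t\langle Y_{t-1},\epsilon_t\rangle.$$
Condition on everything before $\epsilon_t$. The variable $u$ is symmetric. It satisfies $u^2\le4H_{t-1}\le H'^2/9$ and $\mathbb Eu^2\le\frac45s_t^2H_{t-1}$. Hence
$$\mathbb E\frac1{H_t}\le\mathbb E\frac{H'}{H'^2-u^2}\le\frac1{H'}\Big(1+\frac98\,\frac{\mathbb Eu^2}{H'^2}\Big)\le\frac1{H'}\Big(1+\frac{9s_t^2}{10H_{t-1}}\Big)=\frac1{H_{t-1}}.$$
Thus $\mathbb E[1/H_T]\le10/v$. On the event in question, $H_T\le2\eta^2$. ∎

*Proof of Proposition 1.* For any policy, let $N_0$ be the number of null actions. Let $\Gamma$ be the sum of the reward terms $\kappa w_{ij}/T$, so that $|\Gamma|\le\kappa$.

For variable $i$, let $X_i$ be the sum of the vectors $U_a\epsilon$ that labeling actions put in block $i$, and let $Q_i$ be the sum of their squared norms. Let $P_{i1},\dots,P_{iM_i}$ be the vectors $U_ap$ of its closing actions. Each has norm at most one. The total reward is
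$$\frac{T-N_0}2+\Gamma+\frac\lambda M\sum_i\Big(Q_i-M\sum_j\|P_{ij}\|^2\Big).\tag{B-1}$$

Martingale increments are orthogonal, so $\mathbb EQ_i=\mathbb E\|X_i\|^2$. By Azuma's inequality, the probability that a partial sum of $X_i$ ever has norm above $M/4$ is $e^{-\Omega(\log^2T)}$. All quantities below are polynomially bounded in $T$, so this event contributes $o(1)$ to their expectations.

**Part 1: Lower bound.** Fix an optimal labeling $S$. For the first $T-kM$ periods, play $(S_i,S_j)$ in context $(i,j)$. Then $X_i=U_{S_i}W_i$ for an integer vector $W_i$. If some $\|W_i\|_\infty$ exceeds $M/4$, switch permanently to the null action. During this phase the accumulated signal has sup norm at most $M$. Each resource is therefore used by at most $(T-kM)/2+M/4\le T/2$.

If no switch occurs, close each variable $i$ in $M$ periods with label $S_i$. Choose grid points whose coordinates are the grid floors or ceilings of those of $W_i/M$, and whose sum is $W_i$. This is possible because $W_i/g$ is integral. The total signal is then zero, so every resource is used exactly to capacity. Moreover,
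$$M\sum_j\|P_{ij}\|^2\le\|X_i\|^2+10M^2g^2.$$
By (B-1), the expected reward is at least
$$T/2+\kappa\operatorname{val}(w)-O(\kappa M/T+Mg^2)-o(1)=T/2+\kappa\operatorname{val}(w)-O(\kappa/\log T).$$

**Part 2: An optimal policy ends near the subspaces.** Let $\bar z$ be the total signal of an optimal policy. Feasibility gives $\bar z_l\le2LN_0$ for every $l$, and $-\sum_l\bar z_l\le2LN_0$. Hence $\|\bar z\|_\infty\le2L^2N_0$. The counters then give $|M_i-M|\le3L^2N_0$.

Delete closing vectors of variable $i$, or append zeros, until there are exactly $M$. This does not increase $\sum_j\|P_{ij}\|^2$. The new sum $X_i'$ satisfies $\|X_i'\|\le M$ and $\|X_i-X_i'\|\le10L^2N_0$.

Let $\operatorname{dist}$ denote the distance to $\bigcup_aU_a\mathbb R^5$. Every $MP_{ij}$ lies in this union. For the adjusted list we therefore have
$$M\sum_j\|P_{ij}\|^2=\|X_i'\|^2+\frac1M\sum_j\|MP_{ij}-X_i'\|^2\ge\|X_i'\|^2+\operatorname{dist}(X_i')^2.$$
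When $\|X_i\|\le M$, replacing $X_i'$ by $X_i$ changes the right side by at most $40L^2MN_0$. By (B-1) and the choice of $\lambda$,
$$J^*\le\frac T2+\mathbb E\Gamma-\frac{\mathbb EN_0}4-\frac\lambda M\sum_i\mathbb E\operatorname{dist}(X_i)^2+o(1).\tag{B-2}$$
Comparing with Part 1 gives $\mathbb EN_0=O(\kappa)$ and $\mathbb E\operatorname{dist}(X_i)^2=O(M\kappa)$.

**Part 3: An optimal policy commits to a labeling.** Write $X_i=(X_i^{(1)},X_i^{(2)})$ and put $Y_{ia}=X_i^{(2)}-(a/q)X_i^{(1)}$. Then $\min_a\|Y_{ia}\|\le\sqrt2\operatorname{dist}(X_i)$. Let $\eta^2=T/(q^3\log^2T)$. By Markov's inequality, except with probability $O(M\kappa/\eta^2)=O(1/\log T)$, every variable $i$ has a label $S_i$ with $\|Y_{iS_i}\|\le\eta$.

For fixed $i$ and $a$, the vector $Y_{ia}$ has the form in Lemma B-1. Its step size is $(a'-a)/q$ when $i$ receives label $a'$, and zero when $i$ receives no label. If $i$ receives labels other than $a$ at least $T/\log T$ times, then $V_T\ge T/(q^2\log T)$.

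By the lemma and a union bound, the probability that this happens for some $(i,a)$ with $\|Y_{ia}\|\le\eta$ is
$$O(q^3\eta^2\log T/T)=O(1/\log T).$$

Outside these exceptional events, all but $O(T/\log T+M+N_0)$ periods use the labeling action prescribed by the random labeling $S$. Let $N_{ij}$ count the occurrences of context $(i,j)$. Then, pathwise,
$$\Gamma\le\kappa\operatorname{val}(w)+\frac\kappa T\sum_{i<j}\Big|N_{ij}-\frac TK\Big|+\frac\kappa T\,O\Big(\frac T{\log T}+M+N_0\Big).$$
On the exceptional events, $\Gamma\le\kappa$. Taking expectations gives $\mathbb E\Gamma\le\kappa\operatorname{val}(w)+O(\kappa/\log T)$, and (B-2) completes the proof. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 2

The *psd rank* of a nonnegative matrix is the least $\sigma$ such that its entries can be written as $\langle P_i,Q_j\rangle$ with positive semidefinite $\sigma\times\sigma$ matrices. It is subadditive. The *sum-of-squares degree* of $f:\{0,1\}^k\to\mathbb R_+$ is the least even $d$ such that $f$ equals, on the cube, a sum of squares of polynomials of degree at most $d/2$. We use two published results.

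- **Lee et al. [2015].** If $f$ has sum-of-squares degree $d+2$, there is $c_f>0$ such that the following holds for $q\ge2k$. The matrix $f(x_S)$, indexed by the $k$-subsets $S$ of $[q]$ and by $x\in\{0,1\}^q$, has psd rank at least $c_f(q/\log q)^{d/4}$.
- **Grigoriev [2001]**, in the form used by Lee et al. For odd $k\ge3$, there is a linear functional on functions on $\{0,1\}^k$ that equals one at the constant $1$, is nonnegative on squares of polynomials of degree at most $k/2$, and vanishes at $(\sum_ix_i-k/2)^2$.

Let $k$ be the largest odd integer with $11k+1\le L$. Then $k\ge11$ and $k-1\ge(L-33)/11$. The function
$$f(x)=\Big(\sum_ix_i-\frac k2\Big)^2-\frac18$$
is positive on the cube. By the second result, its sum-of-squares degree is at least $k+1$.

Use the network of §4 with $q=\lfloor T^{\alpha/3}/\log^2T\rfloor$, duplicating resources to reach $L$. For large $T$ we have $n\le T^{3\alpha}$ and $T^{1/2-\alpha}=o(\kappa)$.

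Consider a formulation of size $\sigma$ with error at most $T^{1/2-\alpha}$. Let $\bar r^w$ be the rewards for the weights $w$, and put
$$\ell_Y(w)=\frac{\ell(\bar r^w,Y)-T/2}{\kappa},\qquad \gamma=\frac1{12K}.$$
By Proposition 1, for large $T$,
$$\Big|\sup_{Y\in\mathcal Y}\ell_Y(w)-\operatorname{val}(w)\Big|\le\gamma\quad\text{for all }w\in[-1,1]^{Kq^2}.\tag{C-1}$$

**Step 1.** Fix a labeling $S$. By (C-1), $\min_w\sup_Y\{\ell_Y(w)-w(S)\}\ge-\gamma$. The expression is affine in each argument, $\mathcal Y$ is convex, and the cube is compact. By the minimax theorem, there is $Y_S\in\mathcal Y$ such that
$$\ell_{Y_S}(w)-w(S)+2\gamma\ge0\quad\text{on the whole cube.}$$
An affine function that is nonnegative on the cube is a nonnegative combination of $1$ and the $2Kq^2$ functions $1\pm w_{ij}(a,a')$.

**Step 2.** For $x\in\{0,1\}^q$, set $w^x_{ij}(a,a')=-(2x_a-1)(2x_{a'}-1)$. Since $k$ is odd, every labeling satisfies
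$$w^x(S)=\frac{k-4(\sum_ix_{S_i}-k/2)^2}{2K}\le\frac{k-1}{2K}=:v_0.$$
By (C-1), the affine function $Y\mapsto v_0+\gamma-\ell_Y(w^x)$ is nonnegative on $\mathcal Y$.

Restrict the semidefinite cone to its smallest face containing $\mathcal Y$, so that Slater's condition holds. By semidefinite duality, this function equals $\langle Z_x,Y\rangle+c_x$ on $\mathcal Y$, for some $Z_x\succeq0$ and $c_x\ge0$.

**Step 3.** View each $k$-subset $S$ as a labeling by listing it in increasing order. Our choice of $\gamma$ gives the identity
$$\frac2Kf(x_S)=\big[v_0+\gamma-\ell_{Y_S}(w^x)\big]+\big[\ell_{Y_S}(w^x)-w^x(S)+2\gamma\big].$$
As a matrix in $(S,x)$, the first bracket has psd rank at most $\sigma+1$ by Step 2. The second has psd rank at most $2Kq^2+1$ by Step 1. Therefore
$$\sigma+2Kq^2+2\ge c_f\,(q/\log q)^{(k-1)/4}.$$
Since $(k-1)/4>2$, we conclude that
$$\sigma\ge T^{\alpha(k-1)/12-o(1)}\ge T^{\alpha(L-33)/132-o(1)}.\qquad∎$$

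### C.2 Proof of Theorem 3

For small $c$ the claim is trivial when $L<23$. Otherwise let $k=\lfloor(L-1)/11\rfloor\ge2$. We use the standard reduction that groups clauses.

Split the $v$ clauses of a 3-SAT formula into $k$ groups of at most $\lceil v/k\rceil$ clauses. Use $q=8^{\lceil v/k\rceil}$ labels to encode the assignments to the variables of each group. Let $w_{ij}(a,a')=1$ if the two assignments satisfy their groups and agree on shared variables, and let it be zero otherwise. Then $\operatorname{val}(w)=1$ if the formula is satisfiable, and $\operatorname{val}(w)\le1-1/K$ if it is not.

Build the problem of §4 with $T=q^{\lceil4/\alpha\rceil}$, duplicating resources to reach $L$. For large $v$, it has $N\le T^2$, can be constructed in time $O(T^2)$, and satisfies $T^{1/2-\alpha}=o(\kappa)$. By Proposition 1, the algorithm earns
$$T/2+\kappa\operatorname{val}(w)+o(\kappa).$$

Total rewards lie in $[0,T]$. Hence $O(T^2)$ simulated runs estimate this value within one unit with probability at least $0.9$, which decides the formula. After truncating unusually long computations, the running time is
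$$T^{2\beta+2+o(1)}\le2^{(30(\beta+1)/(\alpha k)+o(1))\,v}.$$
Under rETH, $30(\beta+1)\ge c_*\alpha k$. Since $k\ge L/22$, the result follows. ∎
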